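# A Near-Optimal Data Structure for Optimal Transport Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In an optimal transport (OT) query, a distribution $\mu$ on $N$ points of $\mathbb R^d$ is stored in advance and must be transported, under squared Euclidean cost, to a query distribution $\nu$ on $k$ points. Agarwal, Raghvendra, Shirzadian, and Yao [NeurIPS 2024] answer such queries to high accuracy with linear space in roughly $k^{d+1}N^{1-1/d}$ time. We ask how the query time must depend on $k$, and show that the dependence is linear in every fixed dimension. For any fixed $\eta>0$, we give a linear-size data structure that returns a plan with additive error $\varepsilon$ in $O(kN^{1-1/d+\eta}\,\mathrm{polylog}\frac1\varepsilon)$ expected time. Its main ingredient is a partition theorem in which a weighted Voronoi diagram of $k$ sites crosses about as few simplices as $k$ hyperplanes do, although the diagram may have $\Theta(k^2)$ facets. We also prove an $\Omega(kN^{1-1/d}/\log N)$ lower bound for data structures that assemble the plan from $O(N)$ stored subsets.

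## 1 Introduction

Optimal transport is often used to compare one large data set with many small ones. In capacitated clustering, for example, the data stay fixed while the centers and their capacities change. It then pays to preprocess the large distribution so that each comparison reads only a small part of it.

Formally, fix $d\ge2$. Let $\mu$ and $\nu$ be probability distributions with supports $A,B\subset\mathbb R^d$ of sizes $N$ and $k$, and let $\Delta$ be the diameter of $A\cup B$. A *transport plan* is a function $\tau:A\times B\to\mathbb R_{\ge0}$ with marginals $\mu$ and $\nu$. Its cost is $\mathcal C(\tau)=\sum_{a,b}\tau(a,b)\|a-b\|^2$. We write OPT for the minimum cost, and call $\tau$ *$\varepsilon$-close* if $\mathcal C(\tau)\le\mathrm{OPT}+\varepsilon$.

A sublinear algorithm cannot list $\tau$ point by point. It instead reports *transfers* $(X,b,\alpha)$, each of which sends an $\alpha$-fraction of the mass of every point of a stored set $X\subseteq A$ to $b$.

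An optimal plan follows a weighted Voronoi diagram of $B$ [5], so OT queries are closely tied to range searching. With linear space, a partition tree finds the mass in a simplex in $O(N^{1-1/d})$ time [10, 23]. For $d\ge3$, however, the diagram may have $\Theta(k^2)$ facets and $\Theta(k^{\lceil d/2\rceil})$ vertices. The standard analysis therefore gives about $k^2N^{1-1/d}$ time just to weigh the cells of one diagram, and the right weights still have to be found.

Algorithms that solve each instance from scratch [9, 26] read all of $\mu$. Coresets for capacitated clustering [17, 25] and grid sketches [18] avoid this, but their size is polynomial in $1/\varepsilon$. A polynomial dependence on the accuracy is also necessary for estimating the 1-Wasserstein distance from orthogonal range counts [14].

Recently, Agarwal *et al.* [3] designed a semi-discrete OT algorithm that accesses $\mu$ only through the masses of simplices. Combining it with range searching, they obtained an $O(N)$-size data structure with query time $O(k^{d+1}(N^{1-1/d}+k\log k)\log\frac\Delta\varepsilon)$. To our knowledge, this is the best published bound for high-accuracy queries. It is sublinear only for $k$ below $N^{1/(d(d+1))}$, which is $N^{1/12}$ in three dimensions. We ask how much of the factor $k^{d+1}$ belongs to the problem itself.

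**Our Contributions.** We show that an OT query costs about one range query per point of $\nu$. Throughout, $\Lambda=\log(2+\Delta^2/\varepsilon)$, and hidden constants depend only on $d$ and $\eta$.

**Theorem 1.1.** *Fix $\eta>0$. In $O(N\log^2N)$ expected time, one can build a data structure of size $O(N)$ on $\mu$ with the following property. Given $\varepsilon>0$ and a distribution $\nu$ on $k\le N^{1/d}$ points, it returns an $\varepsilon$-close transport plan and its cost in $O(kN^{1-1/d+\eta}\Lambda^{O(1)})$ expected time.*

Our algorithm does not use range searching as a black box. It traverses a partition tree with the whole Voronoi diagram at once. The tree comes from the following extension of Matoušek's partition theorem [23]. A diagram *crosses* a simplex if no closed cell of the diagram contains it.

**Theorem 1.2.** *Let $P$ be a multiset of $n$ points in a simplex $\sigma_0\subset\mathbb R^d$, and let $r\ge2$ be an integer. Then $P$ can be split into $O(r\log r)$ parts $P_i$ of size at most $\lceil n/r\rceil$, with simplices $P_i\subseteq\sigma_i\subseteq\sigma_0$, so that for every $j$, every weighted Voronoi diagram of $j$ sites crosses $O(jr^{1-1/d}\log^2r)$ of the simplices $\sigma_i$.*

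Two further ideas lead to Theorem 1.1. First, we show that the number of cells in a simplex, minus one, can be controlled recursively. We therefore need Theorem 1.2 only for constant $r$, which makes the preprocessing near-linear. Second, a small table at each node approximates all reduced costs within a constant factor, for every diagram that does not cross the node. As a result, $O(\Lambda)$ diagrams suffice to find the weights.

Our data structure stores $O(N)$ sets, and its query time is nearly optimal among structures of this kind.

**Theorem 1.3.** *For every sufficiently large $N$, there is a set $A$ of $N$ points in the unit ball such that the following holds for the uniform distribution $\mu$ on $A$. Let $3\le k\le N^{1/d}$, and fix any $m$ subsets of $A$, where $N\le m\le N^{3/2}$. For some $\nu$ on at most $k$ points of the unit ball, every $N^{-7}$-close plan made of transfers of these subsets uses $\Omega\big(kN/(m^{1/d}\log N)\big)$ transfers.*

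Thus, in this model, $k\approx N^{1/d}$ is the threshold for sublinear queries with linear space. The model is the analogue of the semigroup model for range searching [11]; the bound is not a cell-probe bound.

As in semialgebraic range searching [2], we use a real RAM that can compute roots of constant-degree polynomials. Roots are computed only during preprocessing. Our hidden constants are large, and our power of $\Lambda$ is higher than that in [3].

## 2 Geometric Framework

In this section, we describe what is stored about $\mu$. Appendix A contains the omitted proofs.

**Envelopes and slacks.** An *envelope of size $j$* is the maximum $f$ of $j$ affine functions, called its *pieces*. We write $|f|=j$. Weights $y:B\to\mathbb R$ define
$$\ell_b(x)=2\langle x,b\rangle-\|b\|^2+y(b),\qquad f_y=\max_{b\in B}\ell_b,\qquad s_b=f_y-\ell_b .$$
We call $s_b\ge0$ the *slack* of $b$. The weighted Voronoi cell of $b$ is $\{s_b=0\}$, and the $\delta$-expanded cell of [3] is $\{s_b\le\delta\}$. The dual value of $y$ is
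$$D(y)=\sum_{a}\mu(a)\min_b\big(\|a-b\|^2-y(b)\big)+\sum_b\nu(b)y(b).$$
Every transport plan satisfies
$$\mathcal C(\tau)-D(y)=\sum_{a,b}\tau(a,b)\,s_b(a).\tag{1}$$
In particular, $D(y)\le\mathrm{OPT}$.

**Crossing.** A *simplex* is the convex hull of $d+1$ points, called its vertices, which may be affinely dependent. An envelope $f$ *crosses* a simplex $\sigma$ if $f$ is not affine on $\sigma$. By convexity, the following are equivalent:

- $f$ does not cross $\sigma$;
- one piece of $f$ is maximal at all vertices of $\sigma$;
- the value of $f$ at the average of the vertices equals the average of its values at the vertices.

We prove Theorem 1.2 for all envelopes. The starting point is that an overlay of diagrams with $W$ cells in total is no more complex than an arrangement of $W$ hyperplanes. Bounds of this type are known for Minkowski sums [4, 27]; we give a short proof of the form that we need.

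**Lemma 2.1.** *Given envelopes of total size $W$, a full-dimensional simplex $\sigma_0$ is a union of $O((W+1)^d)$ simplices, none of which is crossed by any of the envelopes.*

**Excess.** Let $k_\sigma(f)$ be the number of distinct affine functions on $\sigma$ that agree with $f$ on a nonempty relatively open subset of $\sigma$. Each of them is the restriction of a piece, and $f$ is their maximum on $\sigma$. Define the *excess* $e_\sigma(f)=k_\sigma(f)-1$. It is positive exactly when $f$ crosses $\sigma$.

Applying Theorem 1.2 directly at each level of a tree would lose a factor of $k$ per level. The next lemma lets us pay this factor only once.

**Lemma 2.2.** *For the simplices of Theorem 1.2 and every envelope $f$,*
$$\sum_i e_{\sigma_i}(f)\le O(r^{1-1/d}\log^3r)\cdot e_{\sigma_0}(f).$$

**Partition tree.** Each node $v$ of our tree has a set $A_v\subseteq A$ and a simplex $\sigma_v\supseteq A_v$. The sets of the children of $v$ partition $A_v$, and their simplices lie in $\sigma_v$. The root has the set $A$ and a full-dimensional simplex $\sigma^*$ of diameter $O(\operatorname{diam}A)$. We store $A$ in leaf order, so each $A_v$ is an interval.

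**Lemma 2.3.** *In $O(N\log N)$ expected time, one can build such a tree with $O(N)$ nodes, bounded degree, depth $O(\log N)$, and $O(1)$ points per leaf, so that for every $k$, every envelope of size $k$ crosses $O(kN^{1-1/d+\eta})$ of the simplices $\sigma_v$.*

**Boxes.** Let $\sigma$ have vertices $v_0,\dots,v_d$. For $x\in\sigma$, let $\lambda_0(x),\dots,\lambda_d(x)$ be its barycentric coordinates, taken lexicographically smallest if they are not unique. For an integer $L\ge1$, the *label* of $x$ is the vector with entries $\min\{L,\lfloor\log_2(1/\lambda_i(x))\rfloor\}$, where a zero coordinate gives $L$. The points with a given label form an *$L$-box*, and $\sigma$ has at most $(L+1)^{d+1}$ such boxes. They are a discrete version of the Macbeath regions of a simplex [6].

**Lemma 2.4.** *Suppose that $f_y$ does not cross $\sigma$, that $s_b\le S$ on $\sigma$, and that $(d+1)2^{-L}S\le\delta$. If $x$ and $x'$ lie in the same $L$-box of $\sigma$, then $s_b(x)+\delta\le2(s_b(x')+\delta)$.*

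*Proof.* Equal labels give $\lambda_i(x)\le2\lambda_i(x')+2^{-L}$. Since $s_b$ is affine and nonnegative on $\sigma$, we get $s_b(x)=\sum_i\lambda_i(x)s_b(v_i)\le2s_b(x')+\delta$. ∎

**Blocks.** The boxes of $\sigma_v$ do not depend on the query, so we can tabulate them. The stored sets, called *blocks*, are of two kinds:

- the single points of $A$;
- for each node $v$ and each power of two $L$ with $(L+1)^{d+1}\le|A_v|/\log N$, the nonempty intersections of $A_v$ with the $L$-boxes of $\sigma_v$.

For each block, we keep one of its points as a *representative*, together with the sums of $\mu(a)$, $\mu(a)a$, and $\mu(a)\|a\|^2$ over the block.

The tables at $v$ have total size $O(|A_v|/\log N)$, and $\sum_v|A_v|=O(N\log N)$. Hence the space is $O(N)$. We fill the largest table at $v$ by binary search, in $O(\log N)$ time per point, and obtain the smaller tables by merging entries. This takes $O(N\log^2N)$ time in total.

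For any power of two $L$, we can now split $A_v$ into at most $(L+1)^{d+1}\log N$ blocks, each inside one $L$-box of $\sigma_v$. We use the table for $L$ if it exists, and single points otherwise.

## 3 Algorithm

In this section, we describe how to answer a query. We may assume that $\varepsilon\le\Delta^2$. Any upper bound on $\Delta$ within a constant factor can be used in place of $\Delta$.

### 3.1 Overview

Set $\delta=\varepsilon/80$ and $R=\lceil40\ln(\Delta^2/\delta)\rceil+1$. Choose $S_0=O(\Delta^2)$ with $S_0\ge\Delta^2$ and $S_0\ge\|x-b\|^2$ for all $x\in\sigma^*$ and $b\in B$. Let $L$ be the least power of two with $(d+1)2^{R-L}S_0\le\delta$. Both $R$ and $L$ are $O(\Lambda)$.

Starting from $y=0$, execute the following steps in rounds $i=0,1,\dots$.

1. *Decomposition:* Split $A$ into blocks on which all slacks are nearly constant, using the DECOMPOSE procedure.
2. *Compression:* Merge the blocks into regions and assign costs $\hat c$ between the regions and $B$, using the COMPRESS procedure.
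3. *Transport:* Compute a plan $\pi$ from the regions to $B$ and weights $z$ on $B$, using the SOLVE procedure. Let $\hat c(\pi)$ be the cost of $\pi$ under $\hat c$.
4. *Weight Update:* If $\hat c(\pi)\le4\delta$, stop. Otherwise, set $y\leftarrow y+z$.

On stopping, sweep through the blocks of each region $\varphi$ and fill the amounts $\pi(\varphi,b)$ one after another, splitting a block fractionally when needed. Return the resulting transfers and their cost, which is computed from the stored sums.

**Invariants.** At the start of each round $i<R$,

- (I1) $s_b\le2^iS_0$ on $\sigma^*$ for all $b\in B$, and
- (I2) $\mathrm{OPT}-D(y)\le(39/40)^i\Delta^2$.

**Remark.** Repeatedly solving a rounded problem on reduced costs is the idea behind cost scaling [15], and behind turning approximate shortest paths into exact ones [21]. The algorithm of [3] uses the exact arrangement of expanded cells for this purpose. Ours locates the expanded cells only up to a constant factor in the expansion, but does so at all scales at once.

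### 3.2 DECOMPOSE Procedure

Preprocess $f_y$ for evaluation, and traverse the tree from the root. If $f_y$ does not cross $\sigma_v$, report the blocks of $A_v$ for the parameter $L$. Otherwise, visit the children of $v$, or report the single points of $A_v$ if $v$ is a leaf.

**Lemma 3.1.** *Under (I1), DECOMPOSE partitions $A$ into blocks so that*

- *(D1) there are $O(kN^{1-1/d+\eta}L^{d+1}\log N)$ blocks, and*
- *(D2) on each block, each function $s_b+\delta$ varies by a factor of at most $2$.*

This follows directly from Lemmas 2.3 and 2.4.

### 3.3 COMPRESS Procedure

Joining every block to every point of $B$ would cost another factor of $k$, so we first merge similar blocks. Compute the barycentric subdivision of the weighted Voronoi diagram clipped to $\sigma^*$. For each block, find a simplex of the subdivision that contains its representative, and the $L$-box of that simplex that contains it. Blocks with the same simplex and box form a *region*.

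For each region $\varphi$, let $x_\varphi$ be the representative of one of its blocks, and set
$$\hat c(\varphi,b)=\delta\left\lfloor\frac{s_b(x_\varphi)+\delta}{4\delta}\right\rfloor .$$

**Lemma 3.2.** *Under (I1),*

- *(C1) the number of regions is $M=O(k^{\lceil d/2\rceil}L^{d+1})$, and*
- *(C2) $\hat c(\varphi,b)-\delta\le s_b(a)\le16(\hat c(\varphi,b)+\delta)$ for all $a\in\varphi$ and $b\in B$.*

*After $O(k^{d+\eta})$ expected preprocessing time, evaluating $f_y$ or locating a point in the subdivision takes time polylogarithmic in $k$.*

### 3.4 SOLVE Procedure

The SOLVE procedure rounds the masses of the regions and of $B$, calls a minimum-cost flow algorithm, and then routes the mass lost in rounding. Appendix B gives the details and proves Lemmas 3.2 and 3.3.

**Lemma 3.3.** *Under (I1), SOLVE takes $(Mk)^{1+o(1)}L^{O(1)}$ expected time. It returns a plan $\pi$ with marginals exactly $\mu(\varphi)$ and $\nu(b)$, and weights $z$, such that*

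- *(S1) $0\le z(b)\le\max\hat c$ for all $b\in B$, and*
- *(S2) $\sum_\varphi\mu(\varphi)\min_b\big(\hat c(\varphi,b)-z(b)\big)+\sum_b\nu(b)z(b)\ge\hat c(\pi)-\delta$.*

## 4 Algorithm Analysis

Call a transport plan $\tau$ *consistent* with $\pi$ if it sends mass $\pi(\varphi,b)$ from each region $\varphi$ to each $b$. By (1) and (C2), every consistent plan satisfies
$$\mathcal C(\tau)-D(y)\le16(\hat c(\pi)+\delta).\tag{2}$$
By (C2) and (S2),
$$D(y+z)-D(y)=\sum_a\mu(a)\min_b\big(s_b(a)-z(b)\big)+\sum_b\nu(b)z(b)\ge\hat c(\pi)-2\delta.\tag{3}$$

**Proof of invariants (I1) and (I2).** Both hold for $y=0$, since then $s_b(x)\le\|x-b\|^2$ and $0\le D(0)\le\mathrm{OPT}\le\Delta^2$. Suppose that they hold in round $i$ and that the algorithm continues.

By (S1), the update increases each slack by at most $\max\hat c\le(2^iS_0+\delta)/4\le2^iS_0$. This gives (I1).

Since $\hat c(\pi)>4\delta$, inequality (2) gives $\mathrm{OPT}-D(y)\le20\hat c(\pi)$, while (3) shows that $D$ increases by at least $\hat c(\pi)/2$. At least $1/40$ of the gap is therefore closed, which gives (I2).

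**Proof of Correctness.** By (3), a round that does not stop increases $D$ by more than $2\delta$. By (I2), the gap in round $R-1$ is at most $\delta$. Hence the algorithm stops within $R$ rounds. At that point, (2) gives $\mathcal C(\tau)\le D(y)+80\delta\le\mathrm{OPT}+\varepsilon$ for every consistent plan, including the returned one.

**Efficiency of the algorithm.** Each visited node and each reported block takes $(L\log N)^{O(1)}$ time. Since $\lceil d/2\rceil+1\le d$, the compressed problem has $Mk=O(k^dL^{d+1})$ edges. A round therefore takes
$$O\big((kN^{1-1/d+2\eta}+k^{d+\eta})L^{O(1)}\big)$$
expected time, which also covers the final sweep. For $k\le N^{1/d}$, we have $k^d\le kN^{1-1/d}$. Multiplying by $R$ and replacing $\eta$ by $\eta/2$ proves Theorem 1.1.

## 5 Applications and Optimality

In this section, we give three consequences of the construction and then turn to the lower bound. We assume $k\le N^{1/d}$ throughout.

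**Corollary 5.1.** *If all coordinates are integers and all masses are multiples of $1/T$ for an integer $T$, then an optimal plan can be returned in $O(kN^{1-1/d+\eta}\log^{O(1)}(2+\Delta T))$ expected time.*

*Proof.* Take $\varepsilon=1/(2T)$, and let SOLVE compute an exact integral flow in units of $1/T$. The plans consistent with the final $\pi$ form a product of transportation polytopes whose marginals are multiples of $1/T$. The cost of each vertex of this product is a multiple of $1/T$, as is OPT. Every vertex is $\varepsilon$-close and hence optimal. So every consistent plan is optimal. ∎

The next corollary gives a worst-case bound for one step of Lloyd's method. Its traversal resembles the filtering algorithm of Kanungo *et al.* [20], whose analysis assumes well-separated clusters.

**Corollary 5.2.** *Given $k$ weighted sites, one can assign every point of $A$ to a weighted nearest site, and compute the mass and centroid of each resulting class, in $O(kN^{1-1/d+\eta})$ expected time.*

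*Proof.* Store the mass and first moment of each $A_v$, and run the traversal of DECOMPOSE. Assign each uncrossed node, as a whole, to a site that is nearest to the average of its vertices. Assign the points of crossed leaves individually. ∎

**Corollary 5.3.** *If all points lie in a fixed simplex of diameter $\Delta$, the data structure supports insertions and deletions of weighted points in $O(\log^3N)$ amortized expected time, with the same query bound.*

*Proof.* Use the logarithmic method [7], which keeps $O(\log N)$ static structures, and normalize the masses at query time. DECOMPOSE returns the union of the blocks from all structures, and the other steps are unchanged. A deletion updates the sums of $O(\log^2N)$ blocks; a deleted representative still lies in its box and remains usable. Rebuild everything once half of the points have been deleted. ∎

**Optimality.** If the points of $\nu$ lie on a line, the optimal plan cuts $A$ into parallel slabs. We choose the masses so that every second slab is thin. Large stored sets rarely fit inside a thin slab of random direction, so each such slab needs many transfers. This adapts Chazelle's lower bound for a single slab [11]. Appendix C contains the full proof of Theorem 1.3.

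## 6 Conclusion

We showed that, with linear space, an OT query with $k$ points can be answered in about the time of $k$ simplex range queries in every fixed dimension, and that this is nearly optimal for plans assembled from stored sets. We end with a question: with space $m\gg N$, can the query time be reduced to about $kN/m^{1/d}+\mathrm{poly}(k)$, matching Theorem 1.3?

## A Missing Proofs of Section 2

We use the following consequence of the Vapnik–Chervonenkis relative deviation inequalities [19, Section 5.1].

**Fact A.1.** *Suppose that a family of ranges induces at most $\Pi$ subsets on any $2n$ elements. Draw $n$ independent samples from a distribution, and let $\zeta\le1/2$. With probability at least $1-\zeta$, every range of probability $p$ contains between $np/2-O(\log(\Pi/\zeta))$ and $2np+O(\log(\Pi/\zeta))$ samples.*

Whether $f$ crosses $\sigma$ is determined by the signs of $(\ell-\ell')(v)$, over pieces $\ell,\ell'$ of $f$ and vertices $v$ of $\sigma$. These expressions are affine in the vertices and linear in the coefficients of $f$. Counting the faces of a hyperplane arrangement gives, for $n\ge2$:

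- (P1) on $n$ fixed envelopes of size at most $r$, simplices induce $(nr)^{O(1)}$ crossing patterns;
- (P2) on $n$ fixed simplices, envelopes of size $j$ induce $(nj)^{O(j)}$ crossing patterns.

### A.1 Proof of Lemma 2.1

Let $f_1,f_2,\dots$ be the envelopes, and suppose first that the constant terms of their pieces are generic. At a point $x\in\sigma_0$, let $m_i$ pieces of $f_i$ be maximal, and let $m_0$ facets of $\sigma_0$ contain $x$. The ties and the facets give $m_0+\sum_{i\ge1}(m_i-1)$ linear equations.

These equations have independent linear parts. Indeed, the facet equations alone are independent, and a dependence involving a tie would impose a nontrivial condition on the constant terms. So there are at most $d$ equations.

Choose one piece from each envelope, and call the set of points of $\sigma_0$ where all chosen pieces are maximal a *chamber*. By independence, every nonempty chamber is a simple $d$-polytope, and each point lies in $\prod_{i\ge1}m_i\le2^d$ chambers. The barycentric subdivision of a chamber has $d!$ full-dimensional simplices per vertex, and none of them is crossed. It remains to count the vertices.

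Let $\mathcal K$ consist of the $d+1$ facets of $\sigma_0$ and the $W$ closed cells of the envelopes, clipped to $\sigma_0$. At a chamber vertex $x$ there are $d$ independent equations, so the members of $\mathcal K$ containing $x$ intersect in $\{x\}$. Apply Helly's theorem to these members together with the convex set of points lexicographically smaller than $x$. It shows that $x$ is the lexicographic minimum of the intersection of at most $d$ members of $\mathcal K$. Hence there are at most $(W+d+1)^d$ vertices.

For arbitrary envelopes, take generic perturbations tending to zero. Pass to a subsequence on which the number of simplices is constant and all their vertices converge. The limit simplices cover $\sigma_0$, and the original envelopes are affine on them. ∎

### A.2 Proof of Theorem 1.2

We follow the scheme of Welzl [28] and Matoušek [23], with reweighting replaced by duality and rounding as in [16].

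We may assume that $\sigma_0$ is full-dimensional. Otherwise, write it as an affine image of a full-dimensional simplex, lift the points, solve there, and map the simplices back. We may also restrict attention to sizes $j\le r$, because the claim is trivial for larger $j$. Fix for now a finite family $F$ of envelopes of size at most $r$.

*Step 1: a partition that is good on average.* Let $p$ be a probability distribution on $F$. Make $t=\lceil r^{1/d}\rceil$ independent draws, each returning $f$ with probability $p_f/|f|$ and nothing with the remaining probability. The expected total size of the drawn envelopes is $t$, so it is at most $4t$ with probability at least $3/4$. By Fact A.1 and (P1), with probability at least $3/4$, every simplex $\sigma$ crossed by no drawn envelope satisfies
$$\sum_{f\text{ crosses }\sigma}p_f/|f|=O\big((\log r)/t\big).$$

Fix an outcome with both properties. Lemma 2.1 covers $\sigma_0$ by $O(r)$ such simplices. Assign each point of $P$ to one simplex containing it, and split the points of each simplex into groups of size at most $\lceil n/r\rceil$, repeating the simplex as needed.

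After padding with empty groups in one-point simplices, we obtain a partition $\mathcal P$ into exactly $q$ pairs (group, simplex), where $q=O(r)$ depends only on $r$ and $d$. Let $\mathrm{cr}(f,\mathcal P)$ be the number of pairs whose simplex is crossed by $f$. Then
$$\sum_{f\in F}p_f\,\frac{\mathrm{cr}(f,\mathcal P)}{|f|}\le\kappa_1,\qquad\text{where }\kappa_1=O(r^{1-1/d}\log r).$$

*Step 2: duality.* Such partitions produce only finitely many vectors $(\mathrm{cr}(f,\mathcal P))_{f\in F}$. By the minimax theorem, there is a random partition with $\mathbb E\,\mathrm{cr}(f,\mathcal P)\le|f|\kappa_1$ for every $f\in F$.

*Step 3: rounding.* Draw $m=q\lceil\ln(4r)\rceil$ independent pairs, each by sampling $\mathcal P$ and then one of its $q$ pairs uniformly.

A given point belongs to the drawn group with probability $1/q$, so it is missed by all draws with probability at most $1/(4r)$. With probability at least $3/4$, at most $n/r$ points are missed.

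An envelope $f\in F$ of size $j$ crosses a drawn simplex with probability at most $j\kappa_1/q$. Apply Fact A.1 and (P2) with $\zeta=1/(4r)$ for each $j\le r$. With probability at least $3/4$, every $f\in F$ crosses at most
$$2|f|\kappa_1m/q+O(|f|\log r)=O(|f|\,r^{1-1/d}\log^2r)$$
of the drawn simplices.

Fix an outcome with both properties. Keep each covered point in one drawn group, and put the missed points in an extra group with simplex $\sigma_0$. This proves the theorem for $F$, with constants independent of $F$.

*Step 4: all envelopes.* The partitions of $P$ into $m+1$ groups of the allowed size, together with the vertices of enclosing simplices in $\sigma_0$, form a compact space. Not being crossed by $f$ is a closed condition on a simplex. So the configurations that meet the bound for $f$ form a closed set. Any finitely many of these sets intersect by Step 3, and therefore all of them do. ∎

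### A.3 Proof of Lemma 2.2

We use the sampling technique of Clarkson and Shor [13]. Let there be $m=O(r\log r)$ simplices, and let every envelope $g$ cross at most $|g|\kappa$ of them, where $1\le\kappa=O(r^{1-1/d}\log^2r)$.

Only the values of $f$ on $\sigma_0$ matter, so we may assume that $|f|=j=k_{\sigma_0}(f)$. If $j=1$, both sides of the claim vanish. Otherwise, for $2\le t\le j$, let $n_t$ be the number of indices $i$ with $k_{\sigma_i}(f)\ge t$.

Keep each piece of $f$ independently with probability $2/t$, and let $g$ be the maximum of the kept pieces. If none is kept, count no crossings. In expectation, $g$ crosses at most $2j\kappa/t$ simplices.

Suppose that $k_{\sigma_i}(f)\ge t$. Choose $t$ pieces with distinct restrictions to $\sigma_i$, each equal to $f$ on a nonempty relatively open subset of $\sigma_i$. Since $g\le f$, any of these pieces that is kept also equals $g$ on its subset. So $g$ crosses $\sigma_i$ whenever two of them are kept. This fails with probability
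$$(1-2/t)^{t-1}(3-2/t)\le3e^{-2}<1/2.$$
Hence $n_t\le4j\kappa/t$. Using $n_t\le m$ for $t\le j/m$, we obtain
$$\sum_ie_{\sigma_i}(f)=\sum_{t=2}^jn_t\le j+4j\kappa(1+\ln m).$$
The lemma follows because $j\le2(j-1)=2e_{\sigma_0}(f)$. ∎

### A.4 Proof of Lemma 2.3

Choose a constant $r\ge8$ so large that the factor in Lemma 2.2 is at most $\rho=(r/4)^{1-1/d+\eta}$. Let $m$ be the number of simplices in Theorem 1.2, including $\sigma_0$. A node with fewer than $r2^m$ points is a leaf. We split a node $v$ with $n\ge r2^m$ points as follows.

Draw a sample $Y$ from $A_v$ of sufficiently large constant size, at least $r$. Find a partition of $Y$ as in Theorem 1.2, with $\sigma_0=\sigma_v$. Only envelopes of size at most $r$ need to be checked, so the requirement is a first-order formula of constant size over the reals. A solution exists, and one can be found in $O(1)$ time [22].

The *type* of a point is the set of indices of the simplices that contain it. Over all lists of $m$ simplices, the sets of points of a given type form a family of bounded VC-dimension. So with probability at least $1/2$, every type has frequencies in $Y$ and $A_v$ that differ by at most $2^{-m}/r$.

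Distribute the points of each type among the simplices in the same proportions as the sample points of that type. Send types absent from $Y$ to $\sigma_0$. After rounding, each simplex receives at most $2n/r+n/r+2^m\le4n/r$ points. Check this bound and resample if it fails. The nonempty groups become the children of $v$.

Splitting takes $O(n)$ expected time, and the depth is $h\le\log_{r/4}N$. This gives the bounds on size and construction time. By Lemma 2.2, for an envelope of size $k$, the excesses at depth $i$ sum to at most $(k-1)\rho^i$. Every crossed node has excess at least one, so the number of crossed nodes is at most
$$(k-1)\sum_{i\le h}\rho^i=O(kN^{1-1/d+\eta}).\qquad∎$$

## B Missing Details of Section 3

### B.1 Proof of Lemma 3.2

The clipped Voronoi cells are projections of faces of a polytope in $\mathbb R^{d+1}$ with $O(k)$ facets. By the upper bound theorem, this polytope has $O(k^{\lceil d/2\rceil})$ chains of faces, and it can be computed in $O(k\log k+k^{\lceil d/2\rceil})$ time [12]. Each simplex of the barycentric subdivision corresponds to a chain, which proves (C1). We give lower-dimensional simplices repeated vertices.

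No simplex of the subdivision is crossed by $f_y$. For $a\in\varphi$, compare $a$ with the representative of its block using (D2), and compare that representative with $x_\varphi$ using Lemma 2.4. This gives
$$\tfrac14(s_b(x_\varphi)+\delta)\le s_b(a)+\delta\le4(s_b(x_\varphi)+\delta).$$
Since $\hat c(\varphi,b)\le\frac14(s_b(x_\varphi)+\delta)<\hat c(\varphi,b)+\delta$, property (C2) follows.

For the time bounds, we use the following result [1, 24]. An intersection of $n$ halfspaces in fixed dimension $d'\ge2$ can be preprocessed in $O(n^{\lfloor d'/2\rfloor+\eta})$ expected time so that a facet through which a ray from an interior point exits can be found in polylogarithmic time. Shooting downward in the epigraph of $f_y$ evaluates $f_y(x)$ and identifies a cell containing $x$.

We also build this structure for every face of the clipped diagram, within its affine hull. This takes
$$O(k^{\lceil d/2\rceil}\cdot k^{\lfloor d/2\rfloor+\eta})=O(k^{d+\eta})$$
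expected time. To locate $x$, start from a clipped cell containing it. Shoot from the center of the current face through the current point, or in any direction if the two coincide. Continue with the exit point and its facet. After at most $d$ steps, the visited faces form a chain whose simplex contains $x$. ∎

### B.2 Proof of Lemma 3.3

The costs $\hat c/\delta$ are integers. By (I1), their maximum $H$ is $2^{O(L)}$. Let $U=2(H+1)(M+k)$. Round all masses down to multiples of $1/U$, and lower masses on the heavier side, in such multiples, until the totals agree. Each side loses the same mass $\theta\le(M+k)/U$.

On a graph with $E$ edges, integer demands and capacities at most $U$, and integer costs at most $H$, an integral minimum-cost flow can be computed in $E^{1+o(1)}\log U\log(H+2)$ time [9]. We apply this with $E=Mk$. Optimal dual variables $u(\varphi)$ and $z(b)$ are then given by shortest-path distances in the residual graph, which take $E\log^{O(1)}E\cdot\log(H+2)$ expected time to compute [8].

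Normalize the duals in three steps, each of which preserves feasibility and optimality:

1. Replace $z(b)$ by $\min_\varphi(\hat c(\varphi,b)-u(\varphi))$. Any two values of $z$ now differ by at most $H\delta$.
2. Shift $z$ and $u$ in opposite directions so that $\min z=0$. This gives (S1).
3. Replace $u(\varphi)$ by $\min_b(\hat c(\varphi,b)-z(b))$, which is at least $-H\delta$.

Finally, restore the lost mass and route it greedily. The primal value increases by at most $\theta H\delta$, and the dual value decreases by at most $\theta H\delta$. They were equal before, and $2\theta H\le1$, so (S2) holds. ∎

## C Missing Proofs of Section 5

We prove Theorem 1.3. Normalize volume so that the unit ball has volume one.

**The point set.** Draw $N$ independent uniform points from the unit ball. By Fact A.1, we can fix an outcome $A$ in general position and a constant $C$ such that:

- every ellipsoid of volume $V$ contains at most $2NV+C\log N$ points;
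- every slab that meets the ball in volume $V$ contains at least $NV/2-C\log N$ points.

Call a stored set $X$ *large* if $|X|\ge2C\log N$. By John's theorem, the convex hull of a large set contains an ellipsoid whose $d$-fold dilation contains $X$. Write this ellipsoid as a translate of the image of the unit ball under a matrix $G$. The first property gives $|\det G|\ge|X|/(4d^dN)$.

Let $\omega$ be a uniformly random unit vector. If $X$ has width at most $w$ in direction $\omega$, then the segment from $0$ to $\omega$ lies in $\{x:\|G^{\mathsf T}x\|\le w\}$. This set has volume $w^d/|\det G|$. Hence
$$\Pr[X\text{ has width at most }w\text{ in direction }\omega]\le4d^dNw^d/|X|.\tag{4}$$

**The slabs.** Let $q=\lfloor(k-1)/2\rfloor$, $h=1/(4q)$, and $w=c\,m^{-1/d}$, where $c\le1/8$ is a small constant. Then $w\le h/2$. Choose $\xi$ uniformly in $[0,h)$, and define the *thin slabs*
$$\{x:\ \xi+ih\le\langle\omega,x\rangle\le\xi+ih+w\},\qquad0\le i<q.$$
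Each lies within distance $1/2$ of the origin in direction $\omega$, and $wN\ge cN^{1/4}$. So together they contain at least $c_1qwN$ points of $A$, where $c_1>0$ depends only on $d$.

Given $\omega$, a fixed point lies in a thin slab with probability at most $w/h=4qw$. By (4), the large sets that lie inside a thin slab have expected total size at most
$$m\cdot4d^dNw^d\cdot4qw=16d^dc^d\,qwN.$$
For small enough $c$, this total is at most $c_1qwN/2$ with probability at least $3/4$.

The probability that some point of $A$ is within $N^{-3}$ of a slab boundary is at most $16q/N^2\le1/4$. Fix $\omega$ and $\xi$ for which the total above is at most $c_1qwN/2$ and no point is this close to a boundary.

**The query.** Let $t_1<\dots<t_{2q}$ be the offsets of the slab boundaries, and put $b_j=j\omega/k$ for $0\le j\le2q$. Choose the weights $y$ so that
$$\ell_{b_j}(x)=\frac2k\sum_{i\le j}\big(\langle\omega,x\rangle-t_i\big).$$
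The Voronoi cells are then the $2q+1$ parts into which the boundaries cut space. Let $\nu(b_j)$ be the mass of the cell of $b_j$. By (1), sending every point to the site of its cell is optimal, and $\mathrm{OPT}=D(y)$. Every other pair $(a,b)$ has slack at least $2N^{-3}/k\ge N^{-4}$.

**Counting transfers.** Consider an $N^{-7}$-close plan. By (1), it sends mass at most $N^{-3}$ to wrong sites. Call a transfer $(X,b,\alpha)$ *bad* if $X$ is not contained in the cell of $b$. A bad transfer sends mass at least $\alpha/N$ to a wrong site, so the fractions $\alpha$ of all bad transfers sum to at most $N^{-2}<1$.

Every point of a thin slab therefore belongs to a transferred set that lies inside that slab. Large sets cover at most $c_1qwN/2$ of these points. At least $c_1qwN/2$ points remain, and each other set covers fewer than $2C\log N$ of them. The number of transfers is thus at least
$$\frac{c_1qwN}{4C\log N}=\Omega\!\left(\frac{kN}{m^{1/d}\log N}\right).\qquad∎$$
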